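# Selection Probabilities, Risk-Dominance and Computability in Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computability, Dynamical Systems, Equilibrium Selection, Fictitious Play, Logit Response, Path Dependence, Risk-Dominance, Stochastic Approximation

### Abstract

Benaïm and Hirsch (1997) showed that fictitious play with diffuse payoff perturbations selects each asymptotically stable equilibrium with positive probability. They asked for the distribution of the limit, and conjectured that in 2×2 coordination games it favors the risk-dominant equilibrium.

We determine exactly which numbers occur as such probabilities in logit games with rational payoffs. They are the numbers in (0,1] that an algorithm can approximate from below. Each is attained in a symmetric two-player game which has just two equilibria and in which play converges almost surely. In particular the distribution of the limit can be noncomputable.

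We also prove the risk-dominance conjecture for an unbiased first round. It holds for small noise, and at every noise level when the shocks are symmetric.

The main proof embeds a Diophantine search in the game vector field and shows that the noise does not disturb it. A self-referential argument then makes the game adjust its own selection probability.

## 0 Introduction

A learning process can be useful as a theory of equilibrium selection even if its outcome is random. One then needs answers to three questions:

(i) Does play converge?

(ii) Which equilibria can be its limit?

(iii) With what probabilities are they selected?

We consider the model of Fudenberg and Kreps (1993). Payoffs receive private random shocks in the manner of Harsanyi (1973), and each player responds optimally to the empirical frequencies of the opponents' actions.

For this model much is known about (i) and (ii). Convergence in 2×2 games was studied by Kaniovski and Young (1995) and Benaïm and Hirsch (1997). Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treated zero-sum, potential and supermodular games. With smooth diffuse noise, linearly unstable equilibria have probability zero (Pemantle 1990) and asymptotically stable ones have positive probability. Thus the process is path dependent in the sense of Arthur (1989).

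Much less is known about (iii). Benaïm and Hirsch posed it as an open problem already for 2×2 games, where they conjectured that the risk-dominant equilibrium is the likelier limit. This paper is about (iii).

**Probabilities and Algorithms** Suppose the payoffs are rational and the shocks are of the usual logit type. One can then calculate the probability that play is trapped near a given stable equilibrium by round $k$. This gives better and better lower bounds for the probability of selecting it. So the selection probability is *left-computable*: it is the supremum of a sequence of rationals produced by an algorithm.

This looks like a very weak restriction. A game is specified by finitely many integers, its vector field is analytic, and every action is played at random with probability bounded below in every round. One might expect the resulting probabilities to form a special class of numbers, or at least to be computable, since persistent noise is known to make invariant measures computable (Braverman, Grigo and Rojas 2012).

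### The Main Results

We prove that positivity and left-computability are the only restrictions (Theorem 2.1). There is a two-player game with rational payoffs and two equilibria in which the stable equilibrium is selected with probability exactly $1/\pi$. There is another in which this probability is Chaitin's (1975) halting probability. No algorithm can distinguish games in which the stable equilibrium is certain from games in which it has probability less than one percent, even among convergent games of one fixed size.

For 2×2 coordination games we obtain a positive answer. We prove the conjecture of Benaïm and Hirsch and show a limit to its validity (Theorem 2.6). That argument is elementary and independent of the rest.

The closest earlier work is by Hirota (2026). He shows that the probability of reaching a strict equilibrium from a uniformly random initial state can be noncomputable, for the replicator equation and for multiplicative weights. Andrade, Frongillo and Piliouras (2023) had proved that replicator dynamics is Turing complete. Korda (2026) and Shevchenko, Liu and Liu (2026) prove that stability problems for polynomial vector fields are undecidable. In these works the evolution is deterministic. Here it is disturbed in every round, and we identify the whole set of probabilities that occur. The form of our theorem is modeled on the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch (2010).

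Several ingredients are borrowed. The use of sines to express integrality goes back to Richardson (1968). Lemma 3.3 is a quantitative case of the shadowing theory of Benaïm and Hirsch (1996) and Benaïm (1999). Lemma 3.4 adapts the method of Pemantle (1990).

### Outline of Contents

Section 1 describes the model and collects the results we quote.

Section 2 states the theorems.

Section 3 embeds polynomial vector fields in games and attaches an orbit to each sample path.

Section 4 constructs the vector field.

Section 5 proves Theorems 2.1 and 2.2.

Section 6 proves Theorem 2.6.

## 1 Games with Logit Perturbations

Each of finitely many players has a finite action set and a payoff function $V^i$, extended multilinearly to mixed strategies. The *state* $x_k=(x_k^i)_i$ lists the empirical frequencies of the players' actions in the first $k$ rounds.

In round $k+1$ the payoff of each action receives an independent, centered, standard Gumbel shock, and player $i$ plays a best response to $x_k^{-i}$. Given the past, the players therefore act independently, and $i$ chooses $a$ with probability
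$$\beta^i(x_k^{-i})_a=\frac{\exp V^i[a,x_k^{-i}]}{\sum_{a'}\exp V^i[a',x_k^{-i}]}.$$

**Hypothesis 1.1** *The payoffs are rational, and a prescribed action profile, the opening, is played in the first round.*

We call such data a *rational logit game*. With $F(x)=\beta(x)-x$ we have
$$x_{k+1}-x_k=\frac{F(x_k)+Z_{k+1}}{k+1},\tag{1}$$
where the $Z_k$ are bounded martingale differences for the natural filtration $\{\mathcal F_k\}$. The zeroes of the *game vector field* $F$ are the Nash distribution equilibria, which we simply call equilibria. The *selection probability* of an equilibrium $x_*$ is $\mathsf P\{x_k\to x_*\}$.

A nonempty compact invariant set is *attractor-free* if the flow restricted to it has no proper attractor. Omega limit sets of bounded orbits have this property. We quote the following from Benaïm and Hirsch (1997, Theorems 3.3, 4.5, 4.7 and Corollary 3.4).

**Theorem 1.2** *In a logit game:*

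(a) *Almost surely the limit set of $\{x_k\}$ is attractor-free, and lies in every attractor whose basin it meets.*

(b) *Every asymptotically stable equilibrium has positive selection probability.*

(c) *Every linearly unstable equilibrium has selection probability zero.*

We also need a standard estimate. Put $t_k=\sum_{j=2}^k 1/j$. For a recursion of the form (1), define
$$R_k=\sum_{j>k}Z_j/j,\qquad \Omega_n=\{|R_k|\le k^{-2/5}\text{ for all }k\ge n\}.$$
The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1.3** *Suppose (1) takes place in a compact convex set that is forward invariant under the flow $\Phi$ of a Lipschitz field $F$. Then $\mathsf P(\Omega_n)\ge1-C/n$. For each $T_0$, on $\Omega_n$,*
$$|x_l-\Phi_{t_l-t_k}(x_k)|\le C(T_0)\,k^{-2/5}\qquad(n\le k\le l,\ \ t_l-t_k\le T_0).$$
*Apart from $T_0$, the constants depend only on the dimension, the Lipschitz constant, and bounds for $F$ and $Z$.*

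**Proof** Azuma's inequality gives $\mathsf P\{|R_k|>k^{-2/5}\}\le C\exp(-ck^{1/5})$. Extend $F$ to a bounded Lipschitz field. On $\Omega_n$ the points $\hat x_k=x_k+R_k$ satisfy $\hat x_{k+1}=\Phi_{1/(k+1)}(\hat x_k)+O(k^{-7/5})$. Now apply Gronwall's inequality. **QED**

### Programs

Fix a standard numbering $e=1,2,\dots$ of the programs that list positive rational numbers. Let $\ell_e\in[0,\infty]$ be the supremum of the numbers listed by program $e$, with $\ell_e=0$ if it lists none. We use two classical theorems.

*The Davis–Putnam–Robinson–Matiyasevich theorem* (Matiyasevich 1993). If an algorithm lists a set $\mathcal W\subset\mathbf Z^3$, there is an integer polynomial $P$ such that $k\in\mathcal W$ if and only if $P(k,k')=0$ for some integer vector $k'$.

*Kleene's recursion theorem* (Rogers 1967). Suppose an algorithm, on input $e$, lists a set $\mathcal W_e$ of positive rationals. Then for some $e$, program $e$ lists exactly $\mathcal W_e$.

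## 2 The Distribution of the Limiting Equilibrium

This section states the results. The proofs of the theorems occupy Sections 3 to 6.

### The Set of Selection Probabilities

**Theorem 2.1** *For a real number $p$ the following are equivalent:*

(a) *$p$ is the selection probability of an asymptotically stable equilibrium in some rational logit game.*

(b) *$0<p\le1$ and $p$ is left-computable.*

The implication from (b) to (a) is contained in a more precise statement.

**Theorem 2.2** *Let $0<\delta<1$. There exist a square matrix $V(\alpha)$ with entries in $\mathbf Q[\alpha]$, an opening, and two states $x_o,x_*$ with the following properties. Let $\Gamma_e$ be the symmetric two-player logit game with payoff matrix $V(1/e)$, and let $p_e$ be the selection probability of $x_*$ in $\Gamma_e$.*

(i) *The equilibria of $\Gamma_e$ are exactly $x_o$ and $x_*$. At $x_o$ both players mix uniformly, and $x_*$ is asymptotically stable. Almost surely $x_k$ converges to one of them.*

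(ii) *If $\ell_e=0$ then $p_e<\delta$. If $\ell_e=\infty$ then $p_e=1$.*

(iii) *Every left-computable $p\in[\delta,1]$ equals $p_e$ for some $e$.*

**Corollary 2.3** *There is a rational logit game in which play converges almost surely and the distribution of the limit is not computable. Moreover, for each $\gamma<1/2$ there is $d$ such that no algorithm approximates selection probabilities within $\gamma$ for all almost surely convergent $d\times d$ rational logit games.*

**Proof** For the first statement take $p$ left-computable but not computable. For the second take $\delta<1-2\gamma$. Given a Turing machine, form the program that waits for it to halt and then lists all positive rationals. By (ii), an approximation of $p_e$ within $\gamma$ decides whether the machine halts. **QED**

Question (i) of the Introduction inherits the same range of answers.

**Corollary 2.4** *For every left-computable $p\in(0,1]$ there is a five-player rational logit game in which play converges with probability exactly $1-p$.*

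**Proof** Take $\Gamma_e$ with $p_e=p$. Choose a rational linear function $\lambda$ of player 1's strategy with $\lambda(x_o^1)=0$ and $\lambda(x_*^1)>2$. Add three players with actions $\pm1$ and payoffs
$$\lambda(a^1)a^3a^4,\qquad\lambda(a^1)a^4a^5,\qquad-\lambda(a^1)a^5a^3.$$
They play the matching game of Jordan (1993) for stakes set by player 1, and they do not affect players 1 and 2.

If the first two players converge to $x_o$, the stakes tend to zero and the new frequencies converge to $1/2$. Over $x_*$, the only equilibrium has the new players mixing equally. Its eigenvalues include $-1+\lambda(x^1_*)\exp(\pm i\pi/3)$, so Theorem 1.2(c) excludes convergence to it. **QED**

**Remark 2.5** The games $\Gamma_e$ are large, and their equilibria are not hyperbolic. Some degeneracy is unavoidable. If play converges almost surely and all equilibria are hyperbolic, the selection probabilities are finitely many left-computable numbers with sum one, so each is computable. Theorem 2.1 concerns one equilibrium at a time. We do not describe the possible joint probabilities of several stable equilibria.

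### Risk-Dominance

Consider a symmetric 2×2 game with $V_{11}>V_{21}$ and $V_{22}>V_{12}$. Put
$$\Delta=V_{11}-V_{21}+V_{22}-V_{12},\qquad \bar x=(V_{22}-V_{12})/\Delta.$$
Assume action 1 is risk-dominant in the sense of Harsanyi and Selten (1988), that is, $\bar x<1/2$.

Here we allow general shocks. For player $i$, the shock to action 2 minus the shock to action 1 is $\varepsilon\xi^i$, where $\xi^i$ has mean zero and a positive continuous density. Shocks are independent across players and rounds.

Some assumption on the first round is needed, since with small noise a coordinated opening tends to persist. We give the four openings probability $1/4$ each. Let $x_k^i$ be player $i$'s frequency of action 1, and set
$$E_{I}=\{\liminf_k x^i_k>\tfrac12,\ i=1,2\},\qquad E_{II}=\{\limsup_k x^i_k<\tfrac12,\ i=1,2\}.$$
In the setting of Benaïm and Hirsch (1997, Theorem 2.8), these are almost surely the events of convergence to the perturbed risk-dominant and risk-dominated equilibria.

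**Theorem 2.6**

(i) *As $\varepsilon\to0$, $\mathsf P(E_I)\to3/4$ and $\mathsf P(E_{II})\to1/4$.*

(ii) *If $\xi^1$ and $\xi^2$ have symmetric laws, then $\mathsf P(E_I)>\mathsf P(E_{II})$ for every $\varepsilon>0$.*

(iii) *For each such game there are asymmetric laws for which $\mathsf P(E_I)<\mathsf P(E_{II})$ at $\varepsilon=1$.*

Part (ii) applies whenever the two actions receive independent, identically distributed shocks.

## 3 Polynomial Dynamics Arising from Logit Games

Throughout this section we assume:

**Hypothesis 3.1** *$G$ is a polynomial vector field on $\mathbf R^m$ with coefficients in $\mathbf Q[\alpha]$, where $\alpha\in[0,1]$. It is triangular: the coordinates are divided into ordered blocks, and the components of $G$ in a block depend only on that block and earlier ones.*

### The Embedding

Fix an integer $K\ge3$, and let $T(s)=\sum_{j<K}s^{2j+1}/(2j+1)$ be the Taylor polynomial of $\operatorname{artanh}$. Note that $(1-s^2)T'(s)=1-s^{2K}$. Define
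$$h_i(s)=T(s_i)+\sigma T'(s_i)G_i(s),\qquad f(u)=h(\tanh u),$$
where $\tanh$ acts on each coordinate. We choose the rational $\sigma>0$ so small that, for all $\alpha$:

**(S1)** The part of $f$ containing $\sigma$ has Lipschitz constant at most $1/20$.

**(S2)** For some $c>0$, $\|f(u)\|_\infty\le R-c$ whenever $\|u\|_\infty\le R$ and $R\ge\operatorname{artanh}\frac13$.

**(S3)** The absolute values of the coefficients of each $\sigma T'(s_i)G_i(s)$ have sum less than $1/2$.

Condition (S2) can be met because $R-T(\tanh R)$ is positive and increasing for $R>0$.

Let $\Lambda$ bound the degree of $h$, and let $N\ge1$. An *action* is an array $a=(a_{iln})$ of signs $\pm1$, with $i\le m$, $l\le\Lambda$, $n\le N$. The entries with a given $n$ form a *layer*. For each layer, replace every monomial $\prod_i s_i^{\nu_i}$ of $h$ by $\prod_i\prod_{l\le\nu_i}a_{iln}$. Let $H(a)\in\mathbf R^m$ be the average of the results over the layers.

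Then $H$ is bounded independently of $N$ and $\alpha$. If the entries are independent and $a_{iln}$ has mean $s_i$, then $H(a)$ has mean $h(s)$ and variance $O(1/N)$.

The payoff for playing $a$ against $a'$ is
$$V[a,a']=\sum_{i,l,n}a_{iln}H_i(a').\tag{2}$$
Let $u_k$ and $v_k$ be the averages of $H$ over the first $k$ actions of players 1 and 2. Player 1 chooses $a$ with probability proportional to $\prod\exp(a_{iln}v_{k,i})$. Her entries are therefore independent, with means $\tanh v_{k,i}$, and likewise for player 2.

It follows that $(u_k,v_k)$ obeys a recursion (1), in a cube independent of $N$ and $\alpha$, for the system
$$\dot u=f(v)-u,\qquad\dot v=f(u)-v.\tag{3}$$
The linear map $x\mapsto(u,v)$ carries orbits of the game vector field to orbits of (3).

On the diagonal, (3) reads $\dot u=f(u)-u$. In the coordinates $s=\tanh u$, with $\sigma t$ as the time variable, this is
$$\dot s_i=(1-s_i^{2K})G_i(s)-\tau(s_i)/\sigma,\qquad \tau(s)=(1-s^2)(\operatorname{artanh}s-T(s)).\tag{4}$$
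Thus the game reproduces $G$ up to terms of high order.

Let $B=\{u:\|\tanh u\|_\infty\le1/2\}$. By (S2), $f(B)\subset B$.

**Lemma 3.2** *Every complete bounded orbit of (3) lies in the diagonal of $B\times B$.*

**Proof** By (S2), $\|(u,v)\|_\infty$ decreases at rate at least $c$ while it exceeds $\operatorname{artanh}\frac13$. Since $T\circ\tanh$ is increasing, (S1) gives $\frac{d}{dt}|u-v|^2\le-|u-v|^2$. Apply both facts from times tending to $-\infty$. **QED**

### The Shadow of a Sample Path

Put $E(u)=f(u)-u$ on $B$, and extend $E$ to $\mathbf R^m$ by composing with the coordinatewise projection onto $B$. The field $E$ is triangular, with Lipschitz constant at most $4^{-K}+1/20<1/10$. Let $\Psi$ be its flow. By (S2), every orbit of $\Psi$ enters the interior of $B$ and stays there.

Set $X_k=(u_k+v_k)/2$.

**Lemma 3.3** *Almost surely $Y=\lim\Psi_{-t_k}(X_k)$ exists, and both $u_k-v_k$ and $X_k-\Psi_{t_k}(Y)$ are $O(k^{-2/5})$. Moreover*
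$$\mathsf P\{|Y-\Psi_{-t_k}(X_k)|>Ck^{-3/10}\}\le Ck^{-1/2},\tag{5}$$
*with $C$ independent of $\alpha$, $N$ and the opening.*

**Proof** Work on the event $\Omega_n$ for $(u_k,v_k)$, with $n$ large. A hat indicates that the corresponding noise tail $R_k$ has been added. By (S2) and Lemma 1.3, $u_k,v_k\in B$ for $k\ge Cn$.

The drift of $d_k=u_k-v_k$ is then $-2d_k-(E(u_k)-E(v_k))$. Hence
$$(k+1)|\hat d_{k+1}|\le k|\hat d_k|+Ck^{-2/5}.$$
Summing gives $|d_k|\le Ck^{-2/5}$ for $k\ge n^2$. For such $k$ the drift of $X_k$ is
$$\tfrac12(f(u_k)+f(v_k))-X_k=E(X_k)+O(k^{-4/5}).\tag{6}$$
Therefore $|\hat X_{k+1}-\Psi_{1/(k+1)}(\hat X_k)|\le Ck^{-7/5}$.

For $j\ge k$ the map $\Psi_{t_k-t_j}$ has Lipschitz constant at most $(j/k)^{1/10}$. So as $j\to\infty$ the points $\Psi_{t_k-t_j}(\hat X_j)$ converge, and the distance from their limit to $\hat X_k$ is at most
$$C\sum_{j\ge k}(j/k)^{1/10}j^{-7/5}\le Ck^{-2/5}.$$
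This limit is $\Psi_{t_k}(Y)$. Applying $\Psi_{-t_k}$ and taking $n=\lfloor\sqrt k\rfloor$ gives (5). The almost sure statements follow because $\bigcup_n\Omega_n$ has probability one. **QED**

We call $Y$ the *shadow* of the sample path. The next lemma lets us disregard exceptional orbits.

**Lemma 3.4** *The conditional law of any block of $Y$, given the earlier blocks, almost surely has no atoms.*

**Proof** Generate each entry of each action from its own uniform random variable. By triangularity, a block of $X_k$ or $Y$ depends only on the variables belonging to that block and earlier ones. Resample the variables of the given block to obtain a second process $\tilde X_k$ with shadow $\tilde Y$. It suffices to show that $Y$ and $\tilde Y$ almost surely differ in this block.

Let $D_k$ be this block of $X_k-\tilde X_k$. In the joint filtration write
$$D_{k+1}=D_k+(A_k+\xi_{k+1})/(k+1),$$
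where $A_k$ is adapted, $\xi_{k+1}$ is a martingale difference, and both are bounded.

Let $i$ be a coordinate in the block, and fix the entries of $a$ in earlier blocks. By (S3), $H_i(a)$ is a nonconstant function of the remaining entries, because the coefficient of $a_{i11}$ is nonzero. All sign patterns have probability bounded below. Hence $\mathsf E(|\xi_{k+1}|^2\mid\mathcal F_k)\ge c$.

If the two shadows agree in the block, then by Lemma 3.3 and (6) one of the events
$$\mathcal E_n=\{|D_k|\le k^{-1/3}\text{ and }|A_k|\le|D_k|/10+k^{-3/4}\text{ for all }k\ge n\}$$
occurs. We show that each is null.

Let $\gamma_k=\prod_{j\le k}(1-\frac1{10j})^{-1}\asymp k^{1/10}$, and let $\mathbf n_k$ be an adapted unit vector with $\langle\mathbf n_k,D_k\rangle=|D_k|$. On $\mathcal E_n$, for $k\ge n$,
$$\gamma_{k+1}|D_{k+1}|\ge\gamma_k|D_k|-\gamma_{k+1}k^{-7/4}+\gamma_{k+1}\langle\mathbf n_k,\xi_{k+1}\rangle/(k+1),$$
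and $\gamma_k|D_k|\to0$. Sum from $k$ to infinity. The martingale tail has conditional variance at most $C\gamma_k^2/k$. Squaring and conditioning therefore gives
$$\mathsf P(\mathcal E_n\mid\mathcal F_k)\,|D_k|^2\le C/k.$$
By Lévy's zero-one law, $k|D_k|^2$ is almost surely bounded on $\mathcal E_n$.

On the other hand, whenever the bound on $A_k$ holds,
$$\begin{aligned}\mathsf E\big((k+1)|D_{k+1}|^2\mid\mathcal F_k\big)&\ge(k+1)|D_k|^2-2|D_k||A_k|+\frac c{k+1}\\&\ge k|D_k|^2-2k^{-3/2}+\frac c{k+1}.\end{aligned}$$
Stop at the first $k\ge n$ at which that bound fails or $k|D_k|^2$ exceeds a given level. The stopped process is bounded, while $\sum1/k=\infty$. So the stopping time is almost surely finite, for every level. Thus $\mathsf P(\mathcal E_n)=0$. **QED**

## 4 A Vector Field that Searches

We now construct $G$, and take $\alpha=1/e$. One coordinate $r$ tends slowly to zero, and an orbit remembers a real number $\theta$. As $r$ decreases, a family of oscillators scans larger and larger boxes for a Diophantine proof that $|\theta|<\ell_e$. If there is one, a last coordinate $q$ is pushed across a saddle-node and travels to a stable equilibrium.

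Constants in this section are independent of $e$ unless we say otherwise.

### An Arithmetical Test

Choose an integer polynomial $P(k_1,k_2,k_3,k_6,\dots,k_J)$, of degree $D\ge1$, with the following property. It has an integer zero extending $(k_1,k_2,k_3)$ exactly when these three integers are positive and program $k_1$ lists $k_2/k_3$.

For $\varphi,\psi\in\mathbf R^{J+1}$, indexed from $0$, let $\hat P(\varphi)=\varphi_0^DP((\varphi_j/\varphi_0)_{j\ne0,4,5})$ and
$$\begin{aligned}Q(\alpha,\theta,\varphi,\psi)={}&[(\varphi_0-3)^2+\varphi_4^2-1]^2+[\alpha\varphi_1-\varphi_0]^2\\&+[\theta^2\varphi_3^2+\varphi_5^2-\varphi_2^2]^2+\hat P(\varphi)^2+\sum_{j\ne4,5}\psi_j^2.\end{aligned}$$
Put $b=D+2$.

**Lemma 4.1**

(a) *Suppose program $e$ lists $x$. For each $\theta\in[-x,x]$ there is $\varphi$, bounded independently of $\theta$, with $Q(1/e,\theta,\varphi,\sin\varphi)=0$.*

(b) *Let $\rho>0$ be small. If $|\varphi_j|\le2/\rho$ and $|\psi_j-\sin\varphi_j|\le\rho^b$ for all $j$, and $|\theta|>\ell_e+\rho$, then $Q(1/e,\theta,\varphi,\psi)\ge\rho^{2b}$.*

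**Proof** (a) Take a zero of $P$ with $k_1=e$ and $k_2/k_3=x$. Put $k_0=1$ and $\varphi_j=\pi k_j$ for $j\ne4,5$. Then solve for $\varphi_4$ and $\varphi_5$.

(b) Suppose $Q<\rho^{2b}$. The last sum shows that $\varphi_j=\pi k_j+O(\rho^b)$ for $j\neq4,5$, with integers $|k_j|\le1/\rho$. The first bracket forces $k_0=1$.

The second bracket gives $k_1/e=1+O(\rho^b)$. Hence $e\le2/\rho$ and $|k_1-e|=O(\rho^{b-1})$, so $k_1=e$. The term $\hat P$ gives $P(k)=O(\rho^{b+1-D})$, so $P(k)=0$.

Thus $k_2,k_3\ge1$ and $k_2/k_3\le\ell_e$. The third bracket now gives $|\theta|\le k_2/k_3+O(\rho^{b-1})\le\ell_e+\rho$, a contradiction. **QED**

### The Equations

The variables are $r,\theta,y,q\in\mathbf R$ and $z_j,w_j\in\mathbf C$ for $0\le j\le J$. With a large integer $A\ge b+3$, set
$$M=12(b+1)(J+2)+2,\qquad L=A+2M,\qquad K=2L+5,$$
$$\rho=r^2,\quad\eta=\rho^{b+1},\quad\omega=\rho^A,\quad\omega_j=\omega\eta^{12(j+1)},\quad\kappa_j=\omega_j\eta^4,\quad\varphi_j=\frac{\operatorname{Re}z_j}{\rho}.$$
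The system is
$$\begin{aligned}
\dot r&=-\rho^Lr,\qquad\qquad\dot\theta=0,\\
\dot z_j&=\Xi_j:=\omega_j(\eta^{10}+\varphi_j^2)(i+1-|z_j|^2)z_j,\\
\dot w_j&=i\rho^{-1}(\operatorname{Re}\Xi_j)\,w_j+\kappa_j(1-w_j),\\
\dot y&=\omega\big(1-y-\rho^{-2b-1}Q(\alpha,\theta,\varphi,\operatorname{Im}w)\,y\big),\\
\dot q&=q^2+g,\qquad g:=\rho^M(y^M-\rho^{M-1}).
\end{aligned}\tag{7}$$

The oscillator $z_j$ spends most of its time near $\varphi_j=0$. The weak pull of $w_j$ toward 1 therefore keeps $w_j$ close to $\exp(i\varphi_j)$. The variable $y$ is appreciable only when $Q$ nearly vanishes.

Let $G$ be the field (7) written in the coordinates
$$s=(r,\ r\theta,\ rz_0,\ rw_0,\ \dots,\ rz_J,\ rw_J,\ ry,\ q).$$
These entries are the blocks, and all but $q$ form the *core*. We fix $A$ so large that the core components of $G$ are polynomials in $s$ divisible by $r^2$. The function $g$ is also such a polynomial. Hypothesis 3.1 holds.

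Choose $\sigma$ as in Section 3, and let $\Gamma_e$ be the game (2) with $\alpha=1/e$. The number $N$ and the opening are chosen in Section 5.

**Lemma 4.2** *Assertion (i) of Theorem 2.2 holds. Every orbit of $\Psi$ converges to $0$ or to a point $u_*$, where $\tanh u_*=(0,\dots,0,q_*)$ and $q_*>0$. Almost surely, $x_k\to x_*$ if and only if $\Psi_t(Y)\to u_*$.*

**Proof** By Lemma 3.2, a complete bounded orbit of (3) solves (4) in $\tanh B$. Since $\dot r$ has the sign of $-r$, it has $r\equiv0$. The other core coordinates then satisfy $\dot s_i=-\tau(s_i)/\sigma$, so they vanish too. There remains
$$\dot q=(1-q^{2K})q^2-\tau(q)/\sigma.$$
This is positive for $q<0$. On $(0,1/2]$ the ratio $\tau(q)/(q^2(1-q^{2K}))$ increases strictly from 0, and $\dot q<0$ at $1/2$ by (S2). So there is exactly one positive zero $q_*$. The complete bounded orbits are thus $0$, $u_*$, and one orbit from $0$ to $u_*$.

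A complete orbit of $F$ in the state space is determined by its image in (3), because $\dot x=\beta(x)-x$ and $\beta(x)$ depends only on $(u,v)$. Hence the global attractor of $F$ is an arc consisting of two equilibria $x_o,x_*$ and an orbit from the first to the second. Neither equilibrium depends on $e$, and $x_o$ is uniform.

The point $x_*$ is an attractor within the global attractor, hence an attractor. The only attractor-free sets are the two equilibria. The same is true for $\Psi$. Theorem 1.2(a) and Lemma 3.3 finish the proof. **QED**

### Calibration

For the rest of this section we follow orbits of $\Psi$ with $r\ne0$, after they have entered $B$, using the coordinates and time of (4). Fix a small rational $\rho_1>0$. A point in the interior of $B$ is *calibrated* if
$$0<\rho<\rho_1,\qquad|\theta|<\tfrac12\rho^{-1/4},\qquad|z_j|<2,\qquad|w_j-\exp(i\varphi_j)|<\eta\quad(0\le j\le J).$$

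**Lemma 4.3** *If $\rho_1$ is small enough, every orbit with $r\neq0$ has the following properties.*

(a) *$\rho$ decreases, with $\rho\asymp t^{-1/L}$, and $\theta$ has a finite limit $\theta_\infty$. Either $z_j\equiv0$ or $|z_j|\to1$. For all large $t$ the orbit is calibrated and $0<y<2$.*

(b) *If the orbit is calibrated at $t_0$, then for all $t\ge t_0$,*
$$|\theta-\theta_\infty|\le\rho(t_0),\qquad|z_j|<2,\qquad|w_j-\exp(i\varphi_j)|<2\eta.$$

(c) *For a given initial value of $r$, the limit $\theta_\infty$ is an injective function of the initial value of the second block.*

**Proof** *The error terms.* Write (4) as $\dot s=G(s)+\xi(s)$. Then $|\xi_i|\le C|s_i|^{2K}$ and $\xi_r/r=O(\rho^K)$. Let $\zeta$ be one of $\theta,z_j,w_j,y$, and let $Z=r\zeta$ be its block. The equation for $\zeta$ in (7) acquires the error $(\xi_Z-\zeta\xi_r)/r$. For small $\rho$:

- If $|\zeta|\le\rho^{-1/4}$, the error is $O(\rho^{L+2}|\zeta|)$. Indeed $|Z|\le\rho^{1/4}$ and $(2K-1)/4\ge L+2$.
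- In all cases the error adds at most $C\rho^{L+2}|\zeta|$ to $d|\zeta|/dt$. Indeed the core components of $G$ are $O(\rho)$, so for $|\zeta|\ge1$ we have $\langle Z,\xi_Z\rangle\le C\rho|Z|^{2K+1}-c|Z|^{2K+2}\le0$.

*Time scales.* The variable $\rho$ decreases to zero, with $\dot\rho=-2\rho^{L+1}(1+o(1))$. Thus $\rho\asymp t^{-1/L}$, and $\int_t^\infty\rho^{L+2}\le C\rho(t)^2$. Put
$$W=\omega^{-1}\eta^{-12(J+2)}=\rho^{-(A+M-2)}.$$
The rates $\omega$, $\kappa_j$ and $\omega_j\eta^{10}$ are at least $1/W$. So they have divergent integrals and dominate the errors. Over an interval of length $W$, $\rho$ changes by a factor $1+O(\rho^{M+2})$. On such intervals we treat powers of $\rho$ as constant in estimates, at the cost of factors $1+o(1)$.

*The variable $\theta$.* We have $d|\theta|/dt\le C\rho^{L+2}|\theta|$, so $\theta$ is bounded. If $|\theta|<\frac12\rho^{-1/4}$ at $t_0$, then $|\theta|\le\rho(t_0)^{-1/4}$ from then on. Its remaining variation is at most $C\rho(t_0)^{7/4}\le\rho(t_0)$.

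For two solutions with the same $r$, both $r(\theta-\tilde\theta)$ and $r$ have logarithmic derivative $-\rho^L+O(\rho^K)$, with a constant depending on the solutions. So $\log|\theta-\tilde\theta|$ converges. This proves (c).

*Amplitudes.* Up to the errors,
$$\frac{d|z_j|}{dt}=\omega_j(\eta^{10}+\varphi_j^2)(1-|z_j|^2)|z_j|,\qquad\frac{d|w_j|}{dt}\le\kappa_j(1-|w_j|),\qquad\frac{d|y|}{dt}\le\omega(1-|y|),$$
and $\dot y\ge\omega$ when $y\le0$. Hence each of the conditions $|z_j|<2$, $|w_j|<2$, $0<y<2$ is eventually met and then persists. Also $|z_j|\to1$ unless $z_j\equiv0$.

*Phases.* Suppose $|z_j|,|w_j|<2$. Then $\dot\varphi_j=\rho^{-1}\operatorname{Re}\Xi_j+O(\rho^{L-1})$. Differentiating $w_j\exp(-i\varphi_j)$ shows that $\chi=|w_j-\exp(i\varphi_j)|$ satisfies
$$\dot\chi\le-\kappa_j\chi+\kappa_j|\varphi_j|+C\rho^{L-1}.\tag{8}$$
We claim that $\kappa_j\int_I|\varphi_j|\le C\eta^2$ on any interval $I$ of length $1/\kappa_j$.

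This is trivial if $z_j=0$. Otherwise $\arg z_j$ increases at rate $\omega_j(\eta^{10}+\varphi_j^2)(1+o(1))$. On an arc of length $\rho\eta^5$ centered at $\pm\pi/2$, this rate is at most $3\omega_j\eta^{10}$. Crossing that arc takes time at least $\rho/(3\omega_j\eta^5)$, which exceeds $1/\kappa_j$. So $\arg z_j$ advances by less than $2\pi$ during $I$. Consequently $\kappa_j\int_I\varphi_j^2\le C\kappa_j/\omega_j=C\eta^4$, and the claim follows by Cauchy–Schwarz.

Since $\rho^{L-1}/\kappa_j\le\rho^{M+1}\le\eta^2$, inequality (8) has the following consequence. If $\chi=\chi_0$ at the start of $I$, then $\chi\le\chi_0+C\eta^2$ throughout $I$, and $\chi\le\chi_0/2+C\eta^2$ at its end. Iterating over consecutive intervals, we find that $\chi/\eta\to0$. We also find that $\chi/\eta$ stays below 2 once it has been below 1. This completes (a) and (b). **QED**

### Escape and Capture

Put $\Theta=|\theta_\infty|$. Let $\mathcal O$ be the open set of calibrated points with $|y|<2\rho$ and $q<0$. It does not depend on $e$.

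**Proposition 4.4** *If $\rho_1$ is small enough, the following hold for orbits with $r\ne0$.*

(i) *If $\Theta<\ell_e$ and no $z_j$ vanishes, the orbit converges to $u_*$.*

(ii) *If the orbit is in $\mathcal O$ at time $t_0$ and $\Theta>\ell_e+2\rho(t_0)$, it converges to $0$.*

(iii) *Fix initial core coordinates for which $\Theta>\ell_e$. For all but at most one initial value of $q$, the orbit either converges to $u_*$ or lies in $\mathcal O$ for all large $t$.*

**Proof** (i) In this part constants may depend on $e$ and on the orbit. Program $e$ lists some $x>\Theta$. Consider a late time interval $I$ of length $W$. Let $\varphi^*$ be given by Lemma 4.1(a) for the value of $\theta$ at the start of $I$. During $I$, $\theta$ changes by $O(\eta)$.

Oscillator $j$ makes a full turn in time at most $C/(\omega_j\eta^{10})$. In doing so $\varphi_j$ takes every value in $[-1/(2\rho),1/(2\rho)]$. Also $|\dot\varphi_j|\le C\omega_j\rho^{-3}$.

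Wait until $\varphi_J=\varphi_J^*$, then until $\varphi_{J-1}=\varphi_{J-1}^*$, and so on down to $j=0$. Then wait a further time $2/\omega$. All this takes time at most $C\eta^2W<W$. With $\omega_{-1}=\omega$, the distance moved by $\varphi_j$ after reaching its target is at most
$$C\omega_j\rho^{-3}/(\omega_{j-1}\eta^{10})=C\eta^2\rho^{-3}\le C\eta.$$

Since $Q$ is a sum of squares and the orbit is calibrated, $Q\le C\eta^2\le\rho^{2b+1}$ during the final period of length $2/\omega$. There $\dot y\ge\omega(1-2y)-o(\omega)$. Hence $y\ge1/3$ during its second half. As $y>0$ throughout and $\rho^{M-1}W=\rho/\omega$, we obtain
$$\int_Ig\,dt\ \ge\ c\rho^M/\omega\ \ge\ c\int_I\rho^{2M-2}dt.$$
Summed over consecutive intervals this diverges, because $2M-2<L$.

For small $|q|$, equation (4) gives
$$\dot q=(1-q^{2K})(q^2+g)-\tau(q)/\sigma\ \ge\ g.\tag{9}$$
So $q$ cannot tend to 0. By Lemma 4.2 the orbit converges to $u_*$.

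(ii) By Lemma 4.3(b), $|\theta|>\ell_e+\rho$ for all $t\ge t_0$, and the other hypotheses of Lemma 4.1(b) hold with $\psi=\operatorname{Im}w$. Thus $Q\ge\rho^{2b}$, and
$$d|y|/dt\le\omega(1-|y|/\rho)+o(\omega).\tag{10}$$
Since $\dot\rho=o(\omega)$, the inequality $|y|<2\rho$ persists. It implies $g<0$. Hence $\dot q<0$ at $q=0$, and $q$ stays negative. By Lemma 4.2 the orbit converges to 0.

(iii) For large $t$ the orbit is calibrated and (10) holds. So eventually $|y|<2\rho$ and $g<0$. If $q$ is negative at some such time, the orbit remains in $\mathcal O$.

The only other orbits not converging to $u_*$ have $q\ge0$ for large $t$ and $q\to0$. The derivative with respect to $q$ of the middle expression in (9) is $2q+O(q^{2K-1})$, which is nonnegative for small $q\ge0$. So the distance between two such solutions is eventually nondecreasing. Since both tend to zero, they coincide. **QED**

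## 5 Proof of Theorems 2.1 and 2.2

### Necessity

Let $x_*$ be asymptotically stable, with selection probability $p$. Theorem 1.2(b) gives $p>0$.

Choose an open ball $U$ in the state space, with rational center and radius, that contains $x_*$ and has closure in its basin. For some $T_0$, the flow carries $\overline U$ into a compact subset of $U$ at all times in $[T_0,T_0+1]$. For large $n$, Lemma 1.3 shows that on $\Omega_n\cap\{x_n\in U\}$ the process returns to $U$ infinitely often. It then converges to $x_*$ by Theorem 1.2(a). Thus, for some integer $C$,
$$p\ge\mathsf P\{x_n\in U\}-C/n\quad\text{for all }n.$$

By Fatou's lemma $\liminf\mathsf P\{x_n\in U\}\ge p$. So $p$ is the supremum of the right side. Each $\mathsf P\{x_n\in U\}$ is an explicit finite sum of products of logit probabilities at rational states, and can be computed to any accuracy. Hence $p$ is left-computable.

It remains to prove parts (ii) and (iii) of Theorem 2.2.

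### The Law of the Shadow

Let $\mu_e$ be the law of $Y$ in $\Gamma_e$, and let $\mathcal A_e$ be the basin of $u_*$ under $\Psi$. Lemma 4.2 gives $p_e=\mu_e(\mathcal A_e)$.

**Lemma 5.1** *Under $\mu_e$, $\Theta$ is defined almost everywhere and its law has no atoms. Almost every point outside $\mathcal A_e$ has $\Theta>\ell_e$, and its orbit lies in $\mathcal O$ for all large $t$.*

**Proof** By Lemma 3.4, the blocks $r$ and $rz_j$ are almost surely nonzero. By Lemma 4.3(c), once $r$ is given, a level set of $\Theta$ allows at most two values of the second block. So level sets are null. Proposition 4.4(i) then gives $\Theta>\ell_e$ almost everywhere outside $\mathcal A_e$. The exceptional points of Proposition 4.4(iii) form a null set, by Lemma 3.4 applied to the last block. **QED**

In particular $p_e=1$ if $\ell_e=\infty$. The next lemma gives the other half of (ii).

**Lemma 5.2** *One can choose $N$ and the opening, independently of $e$, so that $p_e<\delta$ whenever $\ell_e=0$.*

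**Proof** Let $s^\circ=\tanh u^\circ$ be the point with
$$r=r_0,\qquad\theta=1,\qquad z_j=0,\qquad w_j=1,\qquad y=0,\qquad q=-r_0,$$
where $r_0>0$ is small. Then $E(u^\circ)=O(r_0^2)$, and its core part is $O(r_0^{2A+1})$.

Define $X_0^\circ=u^\circ$ and $X^\circ_{k+1}=X_k^\circ+E(X_k^\circ)/(k+1)$. This sequence stays in $B$, and $X^\circ_1=h(s^\circ)$. The Lipschitz bound gives
$$|E(X_k^\circ)|\le C(k+1)^{1/10}|E(u^\circ)|,\qquad|X^\circ_{k+1}-\Psi_{1/(k+1)}(X_k^\circ)|\le C\,\frac{|E(X_k^\circ)|}{(k+1)^{2}}.$$
Summing as in Lemma 3.3,
$$|\Psi_{-t_k}(X_k^\circ)-u^\circ|\le C|E(u^\circ)|\qquad(k\ge1).$$
The same estimate holds for the core by itself, since the core is an autonomous subsystem.

So at $\Psi_{-t_k}(X_k^\circ)$ the variables $r/r_0,\theta,z_j,w_j,y$ differ from their values at $s^\circ$ by $O(\rho^A)$. Moreover $\varphi_j=O(\rho^{A-1})$ and $q=-r_0+O(r_0^2)$. Recall that $A\ge b+3$. For a small fixed $r_0$, all these points therefore lie in one compact subset of $\mathcal O\cap\{|\theta|>1/2\}$, independent of $k$ and $\alpha$.

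For each $N$ choose an action so that the empirical distribution of its layers tends, as $N\to\infty$, to the product law with means $s^\circ_i$. Let both players open with it. Then $u_1=v_1\to h(s^\circ)$. The noise has variance $O(1/N)$, so for fixed $k$ we have $X_k\to X_k^\circ$ in probability, uniformly in $\alpha$.

Take first $k$ large in (5), and then $N$ large. With probability greater than $1-\delta$, $Y$ lies in $\mathcal O\cap\{|\theta|>1/2\}$. There $\Theta>1/2-\rho>2\rho$. If $\ell_e=0$, Proposition 4.4(ii) gives $Y\notin\mathcal A_e$. **QED**

We fix this $N$ and this opening. For $x>0$ let $\mathcal S_{e,x}$ be the open set of points whose forward orbit under $\Psi$, with $\alpha=1/e$, meets
$$\mathcal O\cap\{|\theta|>x+4\rho\}.$$
These sets decrease as $x$ increases. If the meeting occurs at time $t_0$, Lemma 4.3(b) gives
$$\Theta>x+3\rho(t_0).\tag{11}$$

**Lemma 5.3** *There is an algorithm which, given $e$ and a positive rational $x$, lists rationals with supremum $\mu_e(\mathcal S_{e,x})$.*

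**Proof** The data $G,K,\sigma,N,\rho_1$, the opening, and an integer $C$ valid in (5) do not depend on $e$. We build them into the algorithm.

The field $E$ is computable and has a known Lipschitz constant, so $\Psi$ can be computed to any accuracy by Euler's method. The target set is defined by finitely many strict inequalities between computable functions. We can therefore list rational balls whose union is $\mathcal S_{e,x}$. From these we obtain explicit Lipschitz functions $0\le\chi_1\le\chi_2\le\cdots$ increasing to its indicator.

By (5), $\mathsf E\chi_n(Y)$ is approximated with a known error by $\mathsf E\chi_n(\Psi_{-t_k}(X_k))$. This is a computable finite sum over histories of length $k$. Finally $\mu_e(\mathcal S_{e,x})=\sup_n\mathsf E\chi_n(Y)$. **QED**

### A Game that Adjusts Its Own Probability

Even if the search finds nothing, play reaches $x_*$ by chance with some positive probability, and this probability depends on $e$. To attain a prescribed value exactly, the program must allow for the accidents of its own game.

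Let $p\in[\delta,1)$ be left-computable; the case $p=1$ is covered by (ii). By Lemma 5.3, an algorithm with input $e$ can list
$$\mathcal W_e=\{x\in\mathbf Q,\ x>0:\ \mu_e(\mathcal S_{e,x})+p>1\}.$$
By the recursion theorem there is an $e$ for which program $e$ lists exactly $\mathcal W_e$. Fix it, and drop the index from $\mu_e,\mathcal A_e,\mathcal S_{e,x},\ell_e$.

By (11), $\mu(\mathcal S_x)\le\mu\{\Theta>x\}\to0$ as $x\to\infty$. Hence $\ell<\infty$.

*We have $p_e\ge p$.* A rational $x>\ell$ is not listed, so $\mu(\mathcal S_x)\le1-p$. By Lemma 5.1, almost every point outside $\mathcal A$ belongs to $\mathcal S_x$ for some rational $x>\ell$. Letting $x$ decrease to $\ell$ gives $1-p_e\le1-p$.

*We have $p_e\le p$.* Since $p_e\ge\delta$, Lemma 5.2 shows that $\ell>0$. For $0<x<\ell$ some larger rational is listed, so $\mu(\mathcal S_x)>1-p$. Therefore the set $\mathcal S=\bigcap_{0<x<\ell}\mathcal S_x$ has measure at least $1-p$.

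On $\mathcal S$ we have $\Theta\ge\ell$ by (11), and so $\Theta>\ell$ almost everywhere. For such a point choose $x<\ell$ with $\frac23(\Theta-x)<\Theta-\ell$. At the time $t_0$ of (11) its orbit is in $\mathcal O$, and
$$2\rho(t_0)<\tfrac23(\Theta-x)<\Theta-\ell.$$
By Proposition 4.4(ii) the point is outside $\mathcal A$. Thus $1-p_e\ge1-p$.

This proves Theorem 2.2, and with it Theorem 2.1. **QED**

## 6 Proof of Theorem 2.6

If the opponent's frequency of action 1 is $x$, player $i$ chooses action 1 with probability
$$b^i(x)=\mathsf P\{\varepsilon\xi^i<\Delta(x-\bar x)\}.$$
This is strictly increasing in $x$. We realize the process with independent uniform variables $U_k^i$: player $i$ chooses 1 in round $k+1$ when $U^i_{k+1}<b^i(x_k^{-i})$.

We use a simple comparison. Suppose $b^i(\lambda)\ge\gamma>\lambda$ for both players, and that at time $k$ each has played action 1 at least $\lambda k+h$ times, where $h>0$. While both frequencies exceed $\lambda$, each count minus $\lambda k$ dominates a random walk with drift $\gamma-\lambda$. If neither walk ever falls by $h$, both frequencies have lower limit at least $\gamma$. For fixed $\lambda$, the probability of this tends to 1 as $h\to\infty$, and also as $\gamma\to1$. The same argument applies to action 2.

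*Part (i).* As $\varepsilon\to0$, $b^i(x)$ tends to 1 for $x>\bar x$ and to 0 for $x<\bar x$. After the opening $(1,1)$, the comparison with $\lambda=1/2$ gives $E_I$ with probability tending to 1. After $(2,2)$, the comparison for action 2 with $\lambda=1-\bar x/2$ gives $E_{II}$.

After a miscoordinated opening, with probability tending to 1, the players exchange actions in round 2 and both choose action 1 in round 3. The state is then $(2/3,2/3)$, and the comparison gives $E_I$. So three of the four openings lead to $E_I$.

*Part (ii).* Put $\tilde b^i(x)=1-b^i(1-x)$. By symmetry of $\xi^i$,
$$\tilde b^i(x)=\mathsf P\{\varepsilon\xi^i<\Delta(x-(1-\bar x))\}<b^i(x).$$
Run a second process $\tilde x_k$ with responses $\tilde b^i$, the same opening and the same uniform variables. By induction $\tilde x^i_k\le x_k^i$.

The process $(1-\tilde x_k^1,1-\tilde x_k^2)$ has the law of $\{x_k\}$. So the event that $\tilde x$ satisfies the condition defining $E_I$ has probability $\mathsf P(E_{II})$. This event is contained in $E_I$, which gives the weak inequality.

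For any $k$ there is positive probability that, in rounds $2,\dots,k$, every uniform variable falls between the two response probabilities. Then $x_k^i\ge1-1/k$ and $\tilde x_k^i\le1/k$. Now $b^i(1/2)>1/2>\tilde b^i(1/2)$. For large $k$ the comparison shows that, with conditional probability near 1, $x$ satisfies $E_I$ while $\tilde x$ satisfies $E_{II}$. So the inequality is strict.

*Part (iii).* Let $a=\Delta(3/4-\bar x)$. Give each $\xi^i$ the mean-zero Gaussian mixture law
$$(1-\gamma)\,\mathcal N(a,\gamma^2)+\gamma\,\mathcal N\big(-(1-\gamma)a/\gamma,\ 1\big),$$
and take $\varepsilon=1$. As $\gamma\to0$, $b^i(x)$ tends to 0 for $x<3/4$ and to 1 for $x>3/4$. The proof of (i), with the actions exchanged, gives $\mathsf P(E_{II})\to3/4$. **QED**
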